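\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{mydef}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{Implicit Regularization in Over-Parameterized\\ Kernel Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we extend the Hadamard over-parameterization of the support vector machine (SVM) to kernels. We prove that the resulting penalty-free method adapts to the relevant variables and to the smoothness of each of them. In particular, we show that on Gaussian random features the over-parameterized dynamics admits a kernel trick. We run it on Nesterov's smoothed hinge loss, with Gaussian kernels of dyadic bandwidths on each of $p$ covariates. For an additive model with $s$ components of unknown smoothness $r_j>1/2$, a stopping time fixed in advance gives squared error of order
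$\sum_j n^{-2r_j/(2r_j+1)}+s\log p\cdot\mathrm{polylog}(n)/n$,
provided this quantity is below $n^{-1/2}$ by a logarithmic factor. The first term is the minimax rate of an oracle that knows the variables and their smoothness, with no logarithmic loss. No incoherence is assumed: the covariates may be strongly correlated, and the kernels on each covariate have overlapping ranges. We also prove an oracle inequality for arbitrary bounded kernels, and obtain the exact minimax rates for approximately sparse additive models.
\end{abstract}

\section{Introduction}

The parameterization of a model affects which predictor gradient descent finds. A basic example is the Hadamard parameterization $\beta=w\odot w-v\odot v$. With a small initialization and early stopping, it recovers sparse linear regression models without any penalty \cite{VKR19,ZYH22}. This effect is an instance of implicit regularization.

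Sui, He and Bai \cite{SHB23} brought the idea to classification by combining the Hadamard parameterization with Nesterov's smoothing of the hinge loss. Their theory concerns linear classifiers and incoherent designs. They close with two questions: how far can incoherence be relaxed, and does the phenomenon extend to nonlinear SVMs through kernels?

The second question matters because kernels are a main reason for using an SVM. It also asks much more of gradient descent. A nonlinear classifier in high dimension must find the relevant variables and choose an amount of smoothing for each, whereas gradient descent has only one stopping time. There are two further obstacles. The Hadamard product depends on a basis, so it is not a function of the kernel. Also, kernels of different bandwidths on one variable represent the same functions, so neither incoherence nor a lower eigenvalue bound can hold between them.

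In this paper, we answer the second question affirmatively, and we do so without incoherence. We derive a kernel form of the over-parameterized SVM and show that a single run attains the oracle rate for sparse additive models. The number of iterations does not depend on the sparsity or the smoothness.

\subsection{Our Contributions}

First, we give a kernel trick for the Hadamard parameterization (Theorem \ref{thm:trick}). If the features are sample paths of Gaussian processes, then the wide limit of the dynamics of \cite{SHB23} has a closed form that involves only Gram matrices. Each kernel receives a weight that is exponential in its alignment with the accumulated residuals.

Second, we prove that this algorithm is adaptive and rate-optimal (Theorem \ref{thm:main}). With Gaussian kernels, its squared error in a sparse additive model is
\[
\sum_{j\in J}n^{-2r_j/(2r_j+1)}+\frac{s\log p}{n}(\log n)^9,
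\]
up to a constant. For bounded $s$ and a common smoothness $r$, this is the exact minimax rate whenever $\log p\le n^{1/(2r+1)}/(\log n)^9$. Up to that logarithmic factor, this is the whole range of $p$ in which any method can match the oracle. To our knowledge, it is the first such guarantee for an unpenalized gradient method.

Third, we prove oracle inequalities for general families of kernels (Theorem \ref{thm:general}). One of them makes no assumption on how the kernels relate to each other. For kernels of logarithmic rank, both hold for the original multiplicative updates of \cite{SHB23} with polynomially many random features. Thus a coordinate-wise parameterization can select groups of features. The key step is a cone condition along the entire trajectory, which we derive from values of the loss without linearizing it.

\subsection{Related Work}

Statistical guarantees for the Hadamard parameterization mostly concern linear models with nearly orthogonal features \cite{VKR19,ZYH22,SHB23,GYWB26}. Berthier \cite{Ber25} relates the averaged least squares trajectory to the Lasso path for general designs. Two works are closest to ours. Li, Nguyen, Hegde and Wong \cite{LNHW23} obtain group sparsity in linear regression from a gated architecture, under block incoherence. Li and Lin \cite{LL24} show that over-parameterizing eigen-coefficients gives near-oracle adaptivity in a sequence model. Our proofs use no result of \cite{SHB23}. We note that the coherence defined there is a maximum over all subsets of the sample. It is therefore at least $(2n)^{-1}\sum_i|x_{i1}x_{i2}|$, which does not tend to zero even for a standard Gaussian design.

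Explicit estimators for sparse additive models attain the minimax rate $s\log p/n+sn^{-2r/(2r+1)}$ using two penalties and a kernel matched to $r$ \cite{KY10,RWY12}. The rates under approximate sparsity are due to Yuan and Zhou \cite{YZ16}. Adaptation to unknown smoothness has been obtained by exponential weighting in the white noise model \cite{DIT14}. Up to logarithmic factors, it has also been obtained by Gaussian process priors \cite{YT15} and, in classification, by sparse group penalties \cite{Abr24}. Grouping coefficients into blocks is the classical way to remove such logarithms \cite{Cai99}, and we borrow it in Section \ref{sec:ex}.

Several of our tools have earlier sources. The Hadamard dynamics is known to be a mirror flow \cite{GHS20,WGL20}, and Bregman divergences are a standard way to study its early stopping \cite{VKR20,ORXYY16}. Potentials of the form $\exp(\|\cdot\|^2)$ occur in parameter-free online learning \cite{MO14}. Our Definition \ref{def:profile} is modeled on compatibility conditions \cite{BvdG11} and variational source conditions \cite{HM19}.

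\section{Model and Algorithms}

\subsection{Notations}

The data $(\bx_i,y_i)$, $i\in[n]$, are independent copies of $(\bx,y)$ with $y\in\{-1,1\}$. The target is $f^*(\bx)=\EE[y\mid\bx]$. We write $\|f\|_2^2=\EE f(\bx)^2$, and $\langle\bu,f\rangle_n=n^{-1}\sum_iu_if(\bx_i)$ for $\bu\in\RR^n$. The excess misclassification risk of $\mathrm{sign}(f)$ is at most $\|f-f^*\|_2$.

We are given finitely many kernels $K_g$, $g\in\cG$, with separable reproducing kernel Hilbert spaces $(\cH_g,\|\cdot\|_g)$. Let $M\ge\max(n,|\cG|)$ be an integer and $L=\lceil\log M\rceil$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the constant $\kappa\ge4$ of Section \ref{sec:theory} and on parameters declared fixed. Throughout, $n$ exceeds a constant of the same kind.

\subsection{Over-parameterization for the multiple-kernel SVM}

The kernel analogue of the $\ell_1$ penalty is the norm
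\[
\Omega(f)=\inf\Big\{\sum_g\|h_g\|_g:\ h_g\in\cH_g,\ \sum_gh_g=f\Big\}.
\]
It appears in our analysis but not in the algorithm. For each $g$, draw independent centered Gaussian processes $\xi_{g1},\ldots,\xi_{gN}$ with covariance $K_g$, and set
\begin{equation}\label{eq:model}
f=\sum_{g\in\cG}\sum_{m=1}^N(w_{gm}^2-v_{gm}^2)\,\xi_{gm}.
\end{equation}
We minimize the unpenalized risk $\cR_n(f)=n^{-1}\sum_i\ell(y_if(\bx_i))$ over $(w,v)$, starting from $w_{gm}=v_{gm}=\alpha/\sqrt N$.

\subsection{Nesterov's smoothing}

Following \cite{Nes05,SHB23}, we use
\[
\ell(z)=\max_{0\le\mu\le\gamma}\{\mu(1-z)-\mu^2/2\},\qquad \mu(z):=-\ell'(z)=\mathrm{median}(0,1-z,\gamma).
\]
This is $\gamma$ times the loss of \cite{SHB23} with smoothness parameter $\gamma/n$. We take $\gamma\ge2$, which is more smoothing than is used there. The reason is that the pointwise minimizer of the unsmoothed hinge risk is the discontinuous Bayes rule, while for $\gamma\ge2$ it is $f^*$. The case $\gamma=2$ is the modified Huber loss \cite{Zha04}, and large $\gamma$ approaches the squared hinge loss.

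Let $\cR=\EE\cR_n$, $\cE(f)=\cR(f)-\cR(f^*)$ and $H(z)=\min(z^2,\gamma|z|)$. If $|f^*|\le1-2/\kappa$, then
\begin{equation}\label{eq:curv}
(2\kappa^2)^{-1}\,\EE H(f-f^*)\le\cE(f)\le\EE H(f-f^*).
\end{equation}
Indeed, the convex function $z\mapsto\EE[\ell(yz)\mid\bx]$ is stationary at $f^*(\bx)$ and is $\gamma$-Lipschitz. Its second derivative is at most $1$. That derivative is at least $1/\kappa$ on $[1-\gamma,\gamma-1]$, an interval containing all points within $\gamma/\kappa$ of $f^*(\bx)$.

\subsection{Implicit regularization via gradient descent}

Let $\bz(f)=(y_i\mu(y_if(\bx_i)))_{i\in[n]}$. A gradient step on \eqref{eq:model} is the update of \cite{SHB23}:
\begin{equation}\label{eq:had}
w_{gm}\leftarrow w_{gm}\big(1+2\eta\langle\bz(f),\xi_{gm}\rangle_n\big),\qquad
v_{gm}\leftarrow v_{gm}\big(1-2\eta\langle\bz(f),\xi_{gm}\rangle_n\big).
\end{equation}
For $\ba\in\RR^n$, let $U_g(\ba)=n^{-1}\sum_ia_iK_g(\bx_i,\cdot)$, so that $\langle U_g(\ba),h\rangle_g=\langle\ba,h\rangle_n$ for $h\in\cH_g$. Define
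\[
F(\ba)=2\alpha^2\sum_{g\in\cG}\exp\big(\|U_g(\ba)\|_g^2/2\big)\,U_g(\ba).
\]

\begin{theorem}\label{thm:trick}
Fix the sample, and let $f^N_\tau$ be the predictor \eqref{eq:model} at time $\tau$ of gradient flow. For each $\bx$, almost surely, $f_\tau^N(\bx)\to F(\ba_\tau)(\bx)$ as $N\to\infty$, uniformly on bounded time intervals. Here $\ba_0=0$ and $\dot\ba=4\bz(F(\ba))$.
\end{theorem}

Discretizing the limit gives the following algorithm. We put $A=\log(1/\alpha)$, and $c_0$ is a sufficiently small constant depending only on $\kappa$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1}: Gradient Descent for the Over-Parameterized Kernel SVM.\smallskip\hrule\smallskip
\textbf{Given}: the sample, kernels $K_g$, initialization size $\alpha$, step size $\eta$, smoothing $\gamma$.\\
\textbf{Initialize}: $\ba=0$ and $\Lambda=\sqrt{2A}$.\\
\textbf{Repeat} $\lfloor c_0\Lambda\sqrt n/(4\eta)\rfloor$ times: $\ \ba\leftarrow\ba+4\eta\,\bz(F(\ba))$.\\
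\textbf{Return} $\hat f=F(\ba)$.}}
\end{center}

The algorithm keeps one vector in $\RR^n$, shared by all the kernels, and $\|U_g(\ba)\|_g^2$ is a quadratic form in the Gram matrix of $K_g$. When every kernel has rank at most $L$, we also analyze the \emph{finite-width version}. It runs \eqref{eq:had} with $N=M^2$, and its number of iterations is given by the same formula with $\Lambda=A/(4\sqrt L)$.

\section{Theoretical Analysis}\label{sec:theory}

Our main result bounds $\|\hat f-f^*\|_2$ when $\bx\in[0,1]^p$ and $f^*$ is sparse and additive. We first specify the kernels. Let $\varphi_l(x)=\sqrt2\cos(\pi lx)$, and let $|h|_2$ denote the norm of $L_2[0,1]$.

\begin{mydef}\label{def:gauss}
Let $p\ge n$, $M=np$ and $d_0=L\lceil\log n\rceil^2$. Let $\cD=\{d_0,2d_0,4d_0,\ldots\}$, ending at the first element that is at least $n$. The \emph{Gaussian family} consists of the constant kernel $1/L$ and the kernels
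\[
K_{j,d}(\bx,\bx')=\frac1{2d}\sum_{l\ge1}e^{-l^2/d^2}\varphi_l(x_j)\varphi_l(x_j'),\qquad j\in[p],\ d\in\cD.
\]
\end{mydef}

By Poisson summation, $K_{j,d}=\frac{\sqrt\pi}4\sum_{m\in\mathbb Z}\sum_\pm e^{-\pi^2d^2(x_j\pm x_j'-2m)^2/4}-\frac1{2d}$. It is the centered Gaussian kernel with bandwidth of order $1/d$, reflected at the endpoints. We use three assumptions.

\begin{ass}\label{ass:data}
We have $|f^*|\le1-2/\kappa$ almost surely, and $L\le\sqrt n$. For every $g$, $K_g(\bx,\bx)\le1$, and $\|h\|_2^2\le\kappa\|h\|_g^2/L$ for all $h\in\cH_g$.
\end{ass}

\begin{ass}\label{ass:alg}
The parameters satisfy $e^{-n}\le\alpha\le e^{-3L}$, $\ 0<\eta\le n^{-10}$ and $2\le\gamma\le n$.
\end{ass}

\begin{ass}\label{ass:design}
Each $x_j$ has a density bounded by $\kappa$. For all $h_1,\ldots,h_p\in L_2[0,1]$ with $\int h_j=0$, we have $\sum_j|h_j|_2^2\le\kappa\,\mathrm{Var}\big(\sum_jh_j(x_j)\big)$.
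\end{ass}

The kernel conditions in Assumption \ref{ass:data} are normalizations, and the Gaussian family satisfies them under Assumption \ref{ass:design}. The bound on $f^*$ can always be enforced by flipping each label with probability $1/4$, which halves $f^*$. Assumption \ref{ass:alg} permits a polynomially small initialization and polynomially many iterations. Assumption \ref{ass:design} is a lower bound only. It holds for a Gaussian copula whose correlation matrix has its smallest eigenvalue bounded below, with marginal densities bounded above and below. This follows from a Hermite expansion, since entrywise powers of a correlation matrix do not decrease its smallest eigenvalue. For instance, every pair of covariates may have copula correlation $0.9$.

\begin{theorem}\label{thm:main}
Fix $1/2<\underline r\le\overline r$. Run Algorithm 1 with the Gaussian family, under Assumptions \ref{ass:data}--\ref{ass:design}. Suppose that for some $J\subseteq[p]$ with $|J|=s\ge1$ and some $r_j\in[\underline r,\overline r]$,
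\[
f^*(\bx)=\beta_0+\sum_{j\in J}\sum_{l\ge1}\beta_{jl}\varphi_l(x_j),\qquad\sum_{l\ge1}l^{2r_j}\beta_{jl}^2\le1 .
\]
Define
\[
\Delta_n=\sum_{j\in J}n^{-2r_j/(2r_j+1)}+
\begin{cases}s\log p\,(\log n)^9/n,&\text{if }\gamma\ge\sqrt n,\\ (s\log p)^{C}/n,&\text{otherwise.}\end{cases}
\]
If $\Delta_n\le c/(\sqrt n\log n)$, then with probability at least $1-p^{-1}$,
\[
\|\hat f-f^*\|_2^2\le C\Delta_n\qquad\text{and}\qquad\sum_{j\notin J}\|\hat f_j\|_\infty\le C\sqrt n\,\Delta_n,
\]
where $\hat f_j$ is the part of $\hat f$ contributed by the kernels on variable $j$.
\end{theorem}

The algorithm does not use $s$, $J$, the $r_j$, or the bounds $\underline r,\overline r$. Section \ref{sec:ex} shows that the first term of $\Delta_n$ cannot be improved. The next theorem concerns general kernels and includes the finite-width version.

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{ass:data} and \ref{ass:alg} hold. Let $\hat f$ be the output of Algorithm 1 or, if all ranks are at most $L$, of its finite-width version. Each of the following holds with probability at least $1-2/M$.

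{\rm(a)} Let $\gamma=2$, and let $[\hat f]$ be $\hat f$ clipped to $[-1,1]$. Then
\[
\|[\hat f]-f^*\|_2^2\le C\inf_b\Big\{\|b-f^*\|_2^2+\frac{\Omega(b)}{\sqrt n}\Big\}+\frac Cn .
\]

{\rm(b)} Let $\gamma\ge\sqrt n$. Suppose there are $\delta_g\ge1$ such that $\sum_g\|h_g\|_g^2/\delta_g\le\kappa\|\sum_gh_g\|_2^2$ for all $h_g\in\cH_g$. Fix $b=\sum_gb_g$ with $b_g\in\cH_g$ and $|b|\le\kappa$ almost surely, and put
\[
\eps=\|b-f^*\|_2+\frac1{\sqrt n}\int_1^{\sqrt n}\Big(1+\sum_g\min\{\delta_g,\,t\|b_g\|_g\}\Big)^{1/2}\frac{dt}t .
\]
If $\eps^2\le c/(\sqrt n\log n)$, then $\|\hat f-f^*\|_2\le C\eps$.
\end{theorem}

\textbf{Proof Sketch.} Assign the time $t=4\eta k/\Lambda$ to iteration $k$, so that the final time $T$ lies in $[c_0\sqrt n/2,c_0\sqrt n]$. Appendix \ref{app:dyn} shows that the iterates follow a continuous path $f_t=\sum_gf_{t,g}$, with $f_{t,g}\in\cH_g$. Fix a comparison function $b$ and put $e_t=f_t-b$. For a set $S$ of kernels, we split the error into
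\[
\omega_t(S)=\Omega\Big(\sum_{g\in S}f_{t,g}-b\Big)\qquad\text{and}\qquad\sigma_t(S)=\sum_{g\notin S}\|f_{t,g}\|_g .
\]
A kernel is negligible until its accumulated gradient crosses a threshold. Hence $\sigma_t$ is controlled by $\omega_t$ and by the correlation of past gradients with the present error. Convexity bounds this correlation by past excess risks. In turn, the excess risk at time $t$ is controlled by $\omega_{t/2}$, plus terms with small coefficients. Gronwall's inequality closes the loop. The only input needed about the kernels is the following, in which $P(t)^2$ acts as the model dimension at time $t$.

\begin{mydef}\label{def:profile}
Let $P\ge1$ be nondecreasing on $(0,\sqrt n]$, with $P(t)^2/t$ nonincreasing and $P(1)^2\ge\Omega(b)$. We say that $b$ has \emph{profile} $P$ if for every $t\in(0,T]$ there is a set $S$ with
\begin{equation}\label{eq:profile}
\omega_t(S)\le P(t)\|e_t\|_2+P(t)^2/t+\vartheta_t\{\omega_t(S)+\sigma_t(S)\}.
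\end{equation}
Here $\vartheta_t\in[0,2c_0]$ is nondecreasing, and $\int_1^{\sqrt n}\vartheta_t\,dt/t$ is bounded by a fixed constant.
\end{mydef}

The last term of \eqref{eq:profile} is what allows overlapping kernels. In the next two propositions, Assumptions \ref{ass:data} and \ref{ass:alg} hold and $b$ is deterministic. The conclusions hold on a common event of probability at least $1-2/M$.

\begin{pro}[Analyzing the Norm]\label{pro:norm}
Let $\Omega(b)\le n$ and $T'\le T$. Suppose either that $\gamma=2$, or that $|b|\le\kappa$ almost surely and $t\,\Omega(e_t)\le\sqrt n/\log n$ on $[0,T']$. Then for all $t\le T'$,
\[
t\,\cE(f_t)+\Omega(e_t)\le C\big\{\Omega(b)+(1+T')(\cE(b)+1/n)\big\}.
\]
\end{pro}

\begin{pro}[Analyzing the Error]\label{pro:err}
Suppose that $|b|\le\kappa$ almost surely and that $b$ has profile $P$. Put $\eps=\|b-f^*\|_2+n^{-1/2}\int_1^{\sqrt n}P(t)\,dt/t$. If $\gamma\ge\sqrt n$, let $t_0=0$. Otherwise let $t_0\in[1,\sqrt n]$ satisfy $(1+\Omega(b))P(t_0)^2\log^2n\le t_0$. If $\eps^2+t_0/n\le c/(\sqrt n\log n)$, then
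\[
\|\hat f-f^*\|_2^2+\Omega(\hat f-b)/\sqrt n\le C(\eps^2+t_0/n).
\]
\end{pro}

\section{Examples and Optimality}\label{sec:ex}

\textbf{Lower Bound.} Let $\bx$ be uniform on $[0,1]^p$ and $\Delta_n\le c/(\sqrt n\log n)$. Over the class of Theorem \ref{thm:main}, every estimator has worst-case expected squared error at least
$c\{\sum_jn^{-2r_j/(2r_j+1)}+s\log p/n\}$.
This follows from standard constructions \cite{Tsy09,RWY12}. If two targets are bounded by $1/2$, the Kullback--Leibler divergence between their sample laws is at most $Cn\|f-f'\|_2^2$. For the first term, apply Assouad's lemma to $cn^{-1/2}\sum_{j\in J}\sum_{l\le n^{1/(2r_j+1)}}\pm\varphi_l(x_j)$, with $J$ known. For the second, apply Fano's lemma to $c\sqrt{\log p/n}\sum_{j\in J}\varphi_1(x_j)$, with $J$ varying. The condition on $\Delta_n$ keeps all these functions below $1/2$ in absolute value.

\medskip\noindent
\textbf{Finite Width and Approximate Sparsity.} Let the marginals be uniform, let $p\ge n$, $M=np$ and $\gamma\ge\sqrt n$, and let Assumptions \ref{ass:data}--\ref{ass:design} hold. Cover $[n]$ by disjoint blocks $B$ of $L$ consecutive frequencies. Use the constant kernel $1/L$ and the kernels $(2L)^{-1}\sum_{l\in B}\varphi_l(x_j)\varphi_l(x_j')$. Theorem \ref{thm:general}(b) then applies with $\delta_g=2L$, for both versions of the algorithm.

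Suppose $f^*$ is additive with $\sum_ll^{2r_j}\beta_{jl}^2\le R_j^2$, and let $b$ be its truncation at frequency $n$. Consider the contribution of variable $j$ to $\sum_g\min\{\delta_g,t\|b_g\|_g\}$. By Cauchy--Schwarz, the frequencies in $(D,2D]$, for $D=2^mL$, contribute at most $2\min\{D,tR_jD^{1/2-r_j}\}$. The total for variable $j$ is therefore at most
\[
C\min\{L,\,t\sqrt LR_j\}+C\min\{(tR_j)^{2/(2r_j+1)},\,tR_j\}.
\]
For the class of Theorem \ref{thm:main}, this gives the rate $\sum_jn^{-2r_j/(2r_j+1)}+s\log p\,(\log n)^2/n$. Now fix $r_j=r>1/2$ and $q\in(0,1)$, and suppose only that $\sum_{j\le p}R_j^q\le1$. The contributions sum to at most $C(L^{1-q/2}t^q+t^{2/(2r+1)})$, so
\[
\|\hat f-f^*\|_2^2\le C\big\{(\log p/n)^{1-q/2}+n^{-2r/(2r+1)}\big\}.
\]
This is the minimax rate of \cite{YZ16}, including the transition between its sparse and smooth regimes. Both statements require the rate to be at most $c/(\sqrt n\log n)$. In both, $\sum_jR_jn^{-r_j}=o(n^{-1/2})$, so the truncation error is negligible and $|b|\le2$.

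\medskip\noindent
\textbf{Non-additive Targets.} Fix an integer $\nu$ and $0<r<\nu/2$. Let $f^*(\bx)=h(\bx_J)$, where $|J|=\nu$ and $h$ is in the unit ball of the Sobolev space $H^r(\RR^\nu)$. Assume only that all $\nu$-dimensional marginals of $\bx$ have bounded densities. Take $p\ge n$, $M=np^\nu$, and the ordinary Gaussian kernels
\[
(1+L2^{-m\nu})^{-1}\exp(-4^m\|\bx_I-\bx'_I\|^2),\qquad|I|=\nu,\quad0\le m\le\log_2n .
\]
They satisfy the normalizations of Assumption \ref{ass:data}. The $m$-th dyadic Fourier shell of $h$ has norm at most $C(2^{m\nu}+L)^{1/2}2^{-mr}$ for the kernel $(J,m)$. Let $b$ be the sum of the shells with $2^m\le n^{1/(2r+\nu)}$. Theorem \ref{thm:general}(a) gives squared error $C(n^{-2r/(2r+\nu)}+\sqrt{\log p/n})$, whose first term is the classical rate for known $J$ and $r$.

\medskip\noindent
\textbf{Logistic Loss.} The proof of Theorem \ref{thm:main} uses only \eqref{eq:curv} and the following facts: $\ell\ge0$ is convex, $\ell(0)\le3/4$, and $\mu$ is $1$-Lipschitz with $0\le\mu(z)\le\min(\gamma,1+|z|)$. The logistic loss has these properties with $\gamma=2$, with $f^*$ the log-odds, and with other constants in \eqref{eq:curv}. So Theorem \ref{thm:main} also covers sparse additive logistic regression with $\PP(y=1\mid\bx)\in[1/\kappa,1-1/\kappa]$.

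\section{Conclusion}

In this paper, we derived a kernel form of the over-parameterized SVM. We showed that one early-stopped run adapts to the relevant variables and to the smoothness of each, without a penalty and without incoherence. Some limitations remain. Under exact sparsity, the selection term exceeds $s\log p/n$ by a power of $\log n$, and by more when $\gamma$ is small. The fast rates are proved only when the error is below $n^{-1/2}$ by a logarithmic factor. Our step size bound is conservative, and we report no experiments.

\appendix
\section*{Appendix}

Appendix \ref{app:dyn} represents both algorithms by a continuous path. Appendix \ref{app:thm} deduces the theorems from Propositions \ref{pro:norm} and \ref{pro:err}. Appendix \ref{app:pro} proves the propositions. We often use two consequences of Assumption \ref{ass:data}: $\|h\|_\infty\le\Omega(h)$ and $\|h\|_2\le\sqrt{\kappa/L}\,\Omega(h)$. We put $\iota=2/n^2$, so that $2\alpha|\cG|\le\iota$.

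\section{Gradient Descent Dynamics}\label{app:dyn}

Let $\hat f_t$ be the most recent iterate at time $t$. Define
\[
\bu(t)=\int_0^t\bz(\hat f_{t'})\,dt',\qquad V_g(t)=U_g(\bu(t)),\qquad f_{t,g}=\nabla\psi_g(V_g(t)),\qquad f_t=\sum_gf_{t,g}.
\]
The convex potentials $\psi_g$ on $\cH_g$ are
\[
\psi_g(V)=\frac{2\alpha^2}\Lambda e^{A\|V\|_g^2}\quad\text{(Algorithm 1)},\qquad
\psi_g(V)=\frac{2\alpha^2}{\Lambda N}\sum_{m=1}^N\cosh\big(\Lambda\langle\xi_{gm},V\rangle_g\big)\quad\text{(finite width)}.
\]
In the second case, $\xi_{gm}$ is a standard Gaussian vector in the finite-dimensional space $\cH_g$. In both cases $f_0=0$ and $1\le\Lambda\le A\le n$. For Algorithm 1, $\ba=\Lambda\bu(t)$ and $f_t=\hat f_t$ at iteration times.

\begin{lemma}\label{lem:pot}
For Algorithm 1, and with probability at least $1-1/M$ for the finite-width version, the following hold for all $g$ and $V$.
\begin{enumerate}
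\item[(i)] $\|\nabla\psi_g(V)\|_g\le\langle V,\nabla\psi_g(V)\rangle_g+2\alpha$.
\item[(ii)] $\psi_g(V)\le A^{-1}\langle V,\nabla\psi_g(V)\rangle_g+2\alpha$.
\item[(iii)] If $\|V\|_g\ge32$, then $\psi_g(V)\ge n^2$.
\item[(iv)] If $\|V\|_g\le32$, then $\|\nabla\psi_g(V)\|_g\le CA\psi_g(V)$ and $\|\nabla^2\psi_g(V)\|\le CA^2\psi_g(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite width, we work on the following event: all $\|\xi_{gm}\|_g\le4\sqrt L$, and $\max_m|\langle\xi_{gm},V\rangle_g|\ge\sqrt L\|V\|_g/2$ for all $g$ and $V$. The first property fails with probability at most $M^3e^{-9L/2}$. For the second, take a $1/8$-net of the unit sphere of $\cH_g$ with at most $17^L$ points. At each net point, $\max_m|\langle\xi_{gm},V\rangle_g|<\sqrt L$ has probability at most $(1-e^{-L})^N\le e^{-M/e}$. A union bound shows that the event has probability at least $1-1/M$.

In both cases $0\le\psi_g\le2\alpha$ on the unit ball. Convexity gives $\langle\nabla\psi_g(V),V'-V\rangle_g\le2\alpha$ for $\|V'\|_g\le1$, which is (i). For Algorithm 1, (ii) follows from $\langle V,\nabla\psi_g\rangle_g=2A\|V\|_g^2\psi_g$. For finite width, it follows from $\cosh z\le A^{-1}z\sinh z+e^A$. If $\|V\|_g\ge32$, then $\psi_g(V)\ge\alpha^2e^{4A}/(\Lambda M^2)\ge n^2$, which is (iii). Part (iv) follows by differentiating, using $\Lambda\|\xi_{gm}\|_g\le A$ for finite width.
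\end{proof}

From now on we work on the event of Lemma \ref{lem:pot}.

\begin{lemma}\label{lem:path}
For $t\le T$ we have $\max_g\|V_g(t)\|_g\le32$, $\ \Omega(f_t)\le Cn^2$ and $\Omega(\hat f_t-f_t)\le Cn^{-4}$. Moreover, for every function $h$ and every $t'\le t$,
\begin{align}
\langle\dot\bu(t),f_t-h\rangle_n&\le\cR_n(h)-\cR_n(f_t)+1/n,\label{eq:sub}\\
\cR_n(f_t)&\le\cR_n(f_{t'})+1/n.\label{eq:mono}
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi_t=\sum_g\psi_g(V_g(t))$, so $\Psi_0\le1$. Consider the times before $\Psi_t$ first reaches $n$. By Lemma \ref{lem:pot}(iii) and (iv), $\|V_g\|_g\le32$ and $\Omega(f_t)\le CAn$. Since $\|\dot V_g\|_g\le\gamma\le n$, we also have $\Omega(\dot f_t)\le Cn^4$. So $f_t$ moves by at most $C\eta n^4$ during one iteration.

For finite width, each factor in \eqref{eq:had} has the form $1\pm\zeta$ with $|\zeta|\le8\eta\gamma\sqrt L$. There are at most $n^{3/2}/(4\eta)$ iterations, so $\sum\zeta^2\le16\eta n^4$. Hence, at iteration times, $w_{gm}^2$ and $v_{gm}^2$ equal $\alpha^2N^{-1}\exp(\pm\Lambda\langle\xi_{gm},V_g\rangle_g)(1+O(\eta n^4))$. The resulting error in $\Omega$ is at most $C\eta n^4A\Psi_t$. In both cases, therefore, $\Omega(\hat f_t-f_t)\le C\eta n^6\le Cn^{-4}$.

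Convexity gives \eqref{eq:sub} at $\hat f_t$ with no error term. Passing to $f_t$ costs at most $2\gamma\|\hat f_t-f_t\|_\infty\le1/n$. Taking $h=0$ yields $\dot\Psi_t=\langle\dot\bu,f_t\rangle_n\le1$. So $\Psi_t$ does not reach $n$ by time $T$.

Finally, $\frac d{dt}\cR_n(f_t)=-\mathsf B(\bz(f_t),\bz(\hat f_t))$, where $\mathsf B(\bz,\bz')=\sum_g\langle U_g(\bz),\nabla^2\psi_g(V_g)U_g(\bz')\rangle_g$ is positive semidefinite. Thus $-\mathsf B(\bz,\bz')\le\mathsf B(\bz-\bz',\bz-\bz')/4$. Since $\mu$ is $1$-Lipschitz, the derivative is at most $CA^2n\cdot n^{-8}$, and \eqref{eq:mono} follows.
\end{proof}

We record two consequences. For every $h$ and every set $S'$ of kernels,
\begin{equation}\label{eq:dual}
|\langle\bu(t),h\rangle_n|\le32\,\Omega(h),\qquad
\sum_{g\in S'}\|f_{t,g}\|_g\le\Big\langle\bu(t),\sum_{g\in S'}f_{t,g}\Big\rangle_n+\iota .
\end{equation}

\section{Proof of Theorems \ref{thm:trick}, \ref{thm:main} and \ref{thm:general}}\label{app:thm}

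\subsection{Proof of Theorem \ref{thm:trick}}

Put $\ba=4\int_0^\tau\bz(f^N_{\tau'})\,d\tau'$. Under gradient flow, $w_{gm}^2$ and $v_{gm}^2$ equal $\alpha^2N^{-1}\exp(\pm\langle\ba,\xi_{gm}\rangle_n)$. Hence
\[
f^N_\tau=F_N(\ba):=2\alpha^2\sum_g\frac1N\sum_m\xi_{gm}\sinh\langle\ba,\xi_{gm}\rangle_n .
\]
For fixed $\ba$, the Gaussian variable $\langle\ba,\xi_{gm}\rangle_n$ has variance $\|U_g(\ba)\|_g^2$, and its covariance with $\xi_{gm}(\bx)$ is $U_g(\ba)(\bx)$. Gaussian integration by parts gives $\EE F_N(\ba)(\bx)=F(\ba)(\bx)$. By the uniform law of large numbers, $F_N\to F$ at $\bx,\bx_1,\ldots,\bx_n$, almost surely and uniformly over bounded sets of $\ba$. Since $|\dot a_i|\le4\gamma$ and the limiting vector field is locally Lipschitz, Gronwall's inequality finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $b=\beta_0+\sum_{j\in J}b_j$ be the truncation of $f^*$ at frequency $n$. Since $r_j>1/2$, we have $\sum_jn^{-r_j}\le\Delta_n$. Hence $\|b-f^*\|_2\le n^{-1/2}$ and $\|b-f^*\|_\infty\le C\sqrt n\Delta_n\le1$. Let $\tau=1/(8\overline r+4)$ and $\chi_t=\min\{(\sqrt n/t)^\tau,\log n\}$. We claim that $b$ has profile
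\begin{equation}\label{eq:P}
P(t)^2=C\Big(sL\log^7n+\chi_t^4\sum_{j\in J}t^{2/(2r_j+1)}\Big),\qquad\vartheta_t=\frac{c_0}{\chi_t}+\frac C{\log n}.
\end{equation}
These functions have the monotonicity and integrability properties of Definition \ref{def:profile}.

The theorem follows from the claim. Indeed, $\chi_t^4t^{2/(2r_j+1)}\le(t/\sqrt n)^{4\tau}n^{1/(2r_j+1)}$ for $t\le\sqrt n$. So in Proposition \ref{pro:err},
\[
\eps^2\le C\Big(\sum_{j\in J}n^{-2r_j/(2r_j+1)}+sL\log^9n/n\Big).
\]
Also $\Omega(b)\le P(1)^2$ and $P(t)^2\le CsL^8t^{2/(2\underline r+1)}$ for $t\ge1$, so $t_0=(s\log p)^C$ is admissible when $\gamma<\sqrt n$. A function on $[0,1]^p$ has at most one decomposition into a constant and components with integral zero. Thus $\Omega$ is the sum of its values on these parts, and $\sum_{j\notin J}\|\hat f_j\|_\infty\le\Omega(\hat f-b)$. It remains to prove the claim.

\medskip\noindent
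\textbf{\textit{Step One: one variable.}} Fix $t$ and $j\in J$, and write $r=r_j$. Let $f^d=f_{t,(j,d)}$, let $f_j=\sum_df^d$, and let $e_j=f_j-b_j$. For $h=\sum_lh_l\varphi_l$, the norm of kernel $(j,d)$ is $\|h\|_d^2=2d\sum_le^{l^2/d^2}h_l^2$. Hence the projections $\Pi$ onto sets of frequencies do not increase $\Omega$. For $d,m\in\cD$,
\begin{equation}\label{eq:bern}
|h|_2\le\|h\|_d/\sqrt{2d},\qquad\Omega(\Pi_{\le m}h)\le\sqrt{2em}\,|h|_2 .
\end{equation}
Summing over dyadic shells gives $\Omega(\Pi_{>m}b_j)\le Cm^{1/2-r}$ and $\Omega(b_j)\le C\sqrt{d_0}$. Since $|\beta_0|\le Cs$, this also shows $\Omega(b)\le P(1)^2$.

Each $f^d$ is a positive multiple of $U_{(j,d)}(\bu(t))$. So its $l$-th coefficient has the sign of $\langle\bu(t),\varphi_l(x_j)\rangle_n$, whatever the value of $d$. Although the kernels overlap, their contributions never cancel. We call this \emph{sign agreement}.

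\medskip\noindent
\textbf{\textit{Step Two: the size of each kernel's contribution.}} Let $Q_0=2^{14}$. For $d\in\cD$, put $m=d/Q_0$ if $d\ge Q_0d_0$, and $m=0$ otherwise. Let $h=\sum_{d'\ge d}f^{d'}$ and $W=\sum_{d'\ge d}\|f^{d'}\|_{d'}$. By \eqref{eq:dual} and \eqref{eq:bern},
\[
W\le\langle\bu,\Pi_{\le m}h\rangle_n+\langle\bu,\Pi_{>m}h\rangle_n+\iota,\qquad
\langle\bu,\Pi_{\le m}h\rangle_n\le32\sqrt{e/Q_0}\,W\le W/2 .
\]
By sign agreement, $\langle\bu,\Pi_{>m}h\rangle_n\le\langle\bu,\Pi_{>m}f_j\rangle_n\le32\{\Omega(e_j)+\Omega(\Pi_{>m}b_j)\}$. Therefore
\begin{equation}\label{eq:each}
\|f^d\|_d\le64\,\Omega(e_j)+Cd^{1/2-r}+C\sqrt{d_0}\,\mathbf 1\{d<Q_0d_0\}+2\iota .
\end{equation}

\medskip\noindent
\textbf{\textit{Step Three: the wide kernels.}} Let $D=D_j$ be the smallest element of $\cD$ that is at least $d_0\log n+t^{2/(2r+1)}$. Then $D^{1/2-r}\le D/t$. Let $Q$ be the smallest power of two that is at least $C_1\chi_t^2$, where $C_1\ge Q_0$ is a constant chosen below. Put $D'=Q^2D$. The hypothesis on $\Delta_n$ gives $D'\le n$, so $D'\in\cD$. Let $f^{\circ}=\sum_{d\le QD}f^d$ and $\sigma_j=\sum_{d>QD}\|f^d\|_d$. We split $f^\circ-b_j$ into four parts.

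First, $f^\circ-b_j=e_j-\sum_{d>QD}f^d$, so \eqref{eq:bern} gives
\[
\Omega(\Pi_{\le D}(f^\circ-b_j))\le C\sqrt D\,|e_j|_2+CQ^{-1/2}\sigma_j .
\]
Second, $\Omega(\Pi_{>D}b_j)\le CD/t$. Third, by \eqref{eq:bern} and sign agreement,
\[
\Omega(\Pi_{(D,D']}f^\circ)\le C\sqrt{D'}\,|\Pi_{>D}f_j|_2\le CQ\sqrt D\,(|e_j|_2+D^{-r}).
\]
Fourth, for $d\le QD$ and $l>D'$ we have $l^2/D'^2-l^2/d^2\le-3D'^2/(4d^2)$. Hence
\[
\Omega(\Pi_{>D'}f^\circ)\le\sum_{d\le QD}\|\Pi_{>D'}f^d\|_{D'}\le\sum_{d\le QD}\lambda_d\|f^d\|_d,\qquad\lambda_d=\sqrt{D'/d}\;e^{-3D'^2/(8d^2)} .
\]
The ratios $D'/d$ are distinct powers of two, each at least $Q$. So $\sum\lambda_d\le C/Q$ and $\sum\lambda_dd^{1/2-r}\le CD^{1/2-r}$. If $d<Q_0d_0$, then $D'/d\ge\log n$ and $\lambda_d\sqrt{d_0}\le1/n$. By \eqref{eq:each}, the fourth part is at most $C\Omega(e_j)/Q+CD/t$. Altogether,
\begin{equation}\label{eq:onevar}
\Omega(f^\circ-b_j)\le CQ\sqrt{D_j}\,|e_j|_2+CQD_j/t+CQ^{-1/2}\{\sigma_j+\Omega(e_j)\},
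\end{equation}
where $C$ does not depend on $C_1$.

\medskip\noindent
\textbf{\textit{Step Four: summing over variables.}} Let $S$ consist of the constant kernel and the kernels $(j,d)$ with $j\in J$ and $d\le QD_j$. The constant part $e_0$ of $e_t$ satisfies $|e_0|\le|\EE e_t|+\sqrt{\kappa/d_0}\,\Omega(e_t)$, by \eqref{eq:bern} and the bound on the densities. Hence
\[
\Omega(e_0)=\sqrt L\,|e_0|\le\sqrt L\,\|e_t\|_2+\sqrt\kappa\,\Omega(e_t)/\log n .
\]
Add \eqref{eq:onevar} over $j\in J$. Cauchy--Schwarz and Assumption \ref{ass:design} give $\sum_j\sqrt{D_j}|e_j|_2\le(\kappa\sum_jD_j)^{1/2}\|e_t\|_2$. Moreover $\sum_j\sigma_j\le\sigma_t(S)$ and $\sum_j\Omega(e_j)\le\Omega(e_t)\le\omega_t(S)+\sigma_t(S)$. Finally, $Q^2D_j\le CC_1^2\chi_t^4(L\log^3n+t^{2/(2r_j+1)})$. For $C_1$ large enough, we obtain \eqref{eq:profile} with the functions \eqref{eq:P}.\qed

\subsection{Proof of Theorem \ref{thm:general}}

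(a) Choose $b$ within $1/n$ of the infimum. Comparison with the zero function gives $\Omega(b)\le2\sqrt n$. Apply Proposition \ref{pro:norm} with $t=T'=T$. The claim follows from \eqref{eq:curv}, Lemma \ref{lem:path}, and the inequality $([f]-f^*)^2\le H(f-f^*)$.

(b) Let $\Sigma(t)=\sum_g\min\{\delta_g,t\|b_g\|_g\}$ and $S=\{g:\delta_g\le t\|b_g\|_g\}$. By Cauchy--Schwarz,
\[
\omega_t(S)\le\sum_{g\in S}\|f_{t,g}-b_g\|_g+\sum_{g\notin S}\|b_g\|_g\le\sqrt{\kappa\Sigma(t)}\,\|e_t\|_2+\Sigma(t)/t .
\]
Also $\|b_g\|_g^2\le\kappa^3\delta_g$, so $\Omega(b)\le\kappa^{3/2}\Sigma(1)$. Thus $b$ has the profile given by $P^2=\kappa^{3/2}(1+\Sigma)$, with $\vartheta_t=0$. Apply Proposition \ref{pro:err}.\qed

\section{Proof of Propositions \ref{pro:norm} and \ref{pro:err}}\label{app:pro}

\subsection{Technical Lemmas}

Throughout, $\Omega(b)\le n$, and either $\gamma=2$ or $|b|\le\kappa$ almost surely. The constants in this subsection depend only on $\kappa$. Let $G(\rho)=\rho\min(\gamma,1+\rho)$. Both $G$ and $H$ are increasing on $[0,\infty)$, and both grow by a factor of at most $\lambda^2$ when the argument is multiplied by $\lambda\ge1$.

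\begin{lemma}\label{lem:dev}
With probability at least $1-1/M$, for all $h$ with $\Omega(h)\le n^5$,
\[
|(\cR_n-\cR)(b+h)-(\cR_n-\cR)(b)|\le C\big\{G(\Omega(h))/\sqrt n+1/n\big\}.
\]
\end{lemma}

\begin{proof}
We use Talagrand's inequality in the following form \cite[Chapter 12]{BLM13}. Consider a class of functions bounded by $B$, with second moments at most $\varsigma^2$. Let $W$ be the largest absolute difference between an empirical mean and its expectation. Then $W\le2\EE W+C\varsigma\sqrt{x/n}+CBx/n$ with probability at least $1-e^{-x}$.

Let $\boldsymbol\epsilon$ be a vector of independent random signs. Then $\EE\|U_g(\boldsymbol\epsilon)\|_g\le n^{-1/2}$. Apply the inequality to the unit ball of each $\cH_g$, with $B=1$ and $\varsigma^2=\kappa/L$. A union bound gives $\EE\max_g\|U_g(\boldsymbol\epsilon)\|_g\le C(n^{-1/2}+L/n)\le C/\sqrt n$.

On $\{\Omega(h)\le\rho\}$, the loss difference $\ell(y(b+h))-\ell(yb)$ is Lipschitz in $h(\bx)$ with constant $C\min(\gamma,1+\rho)$. By symmetrization and contraction \cite[Chapter 11]{BLM13}, $\EE W\le CG(\rho)/\sqrt n$ for this class. Here $B\le CG(\rho)$ and $\varsigma\le CG(\rho)/\sqrt L$. Taking $x=2L$ gives $W\le CG(\rho)/\sqrt n$ with probability at least $1-M^{-2}$. We finish by a union bound over the $O(\log n)$ radii $\rho=2^kn^{-1/2}\le2n^5$, $k\ge0$.
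\end{proof}

We now work on the events of Lemmas \ref{lem:pot} and \ref{lem:dev}. Define
\[
\Omega_t=\Omega(e_t),\quad\eps_0=\cE(b)+\frac1n,\quad Y_t=\cE(f_t)+\frac{G(\Omega_t)}{\sqrt n}+\eps_0,\quad Z_t=\int_0^t\sqrt{Y_{t'}}\,dt' .
\]

\begin{lemma}\label{lem:key}
For every set $S$ of kernels and all $0\le t'<t\le T$,
\begin{align}
\Omega_t\le\omega_t(S)+\sigma_t(S)&\le33\,\omega_t(S)+C\sqrt{Y_t}\,\big(Z_t+t\sqrt{Y_t}\big)+\iota,\label{eq:cone}\\
Y_t&\le\frac{64\,\omega_{t'}(S)+32\,\sigma_{t'}(S)/A+\iota}{t-t'}+C\frac{G(\Omega_t)}{\sqrt n}+C\eps_0 .\label{eq:restart}
\end{align}
\end{lemma}

\begin{proof}
Write $f_{t,S}=\sum_{g\in S}f_{t,g}$. By \eqref{eq:dual},
\[
\sigma_t(S)\le\langle\bu(t),e_t-(f_{t,S}-b)\rangle_n+\iota\le\langle\bu(t),e_t\rangle_n+32\,\omega_t(S)+\iota .
\]
We claim that for all $\lambda\ge1$,
\begin{equation}\label{eq:cross}
\langle\dot\bu(t'),e_t\rangle_n\le C(Y_{t'}/\lambda+\lambda Y_t).
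\end{equation}
If $\lambda\ge n^{3/2}$, this holds because the left side is at most $\gamma\Omega_t\le n^{3/2}Y_t$. Otherwise put $h=f_{t'}-\lambda e_t$. Then $\Omega(h-b)\le\Omega_{t'}+\lambda\Omega_t\le n^5$ by Lemma \ref{lem:path}. By \eqref{eq:sub} and Lemma \ref{lem:dev},
\[
\lambda\langle\dot\bu(t'),e_t\rangle_n\le\cR_n(h)-\cR_n(f_{t'})+\frac1n\le\cE(h)+C\frac{G(\Omega_{t'})+\lambda^2G(\Omega_t)}{\sqrt n}+\frac Cn .
\]
Now $h-f^*=(f_{t'}-f^*)-\lambda(f_t-f^*)+\lambda(b-f^*)$. Both sides of \eqref{eq:curv} together give $\cE(h)\le C\{\cE(f_{t'})+\lambda^2\cE(f_t)+\lambda^2\cE(b)\}$. This proves \eqref{eq:cross}. Choose $\lambda=\max\{1,\sqrt{Y_{t'}/Y_t}\}$ and integrate over $t'\in[0,t]$ to obtain \eqref{eq:cone}.

For \eqref{eq:restart}, let $\psi(\bu)=\sum_g\psi_g(U_g(\bu))$ and $\mathcal U=\{\bu:\max_g\|U_g(\bu)\|_g\le32\}$. Consider the duality gap
\[
\Gamma_t(h)=\sup_{\bu'\in\mathcal U}\big\{\psi(\bu(t))-\psi(\bu')+\langle\bu'-\bu(t),h\rangle_n\big\}.
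\]
It is nonnegative because $\bu(t)\in\mathcal U$, and it is $64$-Lipschitz in $h$ for the norm $\Omega$. Take $h=f_{t,S}$. The terms with $g\in S$ are nonpositive, by convexity of $\psi_g$. Each term with $g\notin S$ is at most $\psi_g(V_g(t))\le32\|f_{t,g}\|_g/A+2\alpha$, by Lemma \ref{lem:pot}(ii). Hence, at every time,
\[
\Gamma_t(b)\le64\,\omega_t(S)+32\,\sigma_t(S)/A+\iota .
\]
On the other hand, $\Gamma_t(b)$ equals $\psi(\bu(t))-\langle\bu(t),b\rangle_n$ plus a constant. By \eqref{eq:sub}, its derivative is $\langle\dot\bu(t),f_t-b\rangle_n\le\cR_n(b)-\cR_n(f_t)+1/n$. Integrating over $[t',t]$ and using \eqref{eq:mono} gives
\[
\cR_n(f_t)-\cR_n(b)\le\Gamma_{t'}(b)/(t-t')+2/n .
\]
Lemma \ref{lem:dev} turns this into \eqref{eq:restart}.
\end{proof}

\subsection{Proof of Proposition \ref{pro:norm}}

Let $\theta_t=2t/\sqrt n+1/\log n$. Under either hypothesis,
\begin{equation}\label{eq:reg}
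t\,G(\Omega_t)/\sqrt n\le\theta_t\Omega_t\qquad\text{for }t\le T'.
\end{equation}
Take $S=\emptyset$, so that $\omega_t=\Omega(b)$ and $\sigma_0=0$. Let $B=\Omega(b)+(1+T')\eps_0$, and let $m=\sup_{t\le T'}tY_t$, which is finite. Then $Z_t\le2\sqrt{mt}$, and \eqref{eq:cone} gives $\Omega_t\le C(B+m)$. Next, \eqref{eq:restart} with $t'=0$ and \eqref{eq:reg} give $m\le CB+C\theta_T(B+m)$. For small $c_0$ and large $n$ we have $C\theta_T\le1/2$. Hence
\begin{equation}\label{eq:slow}
tY_t+\Omega_t\le CB\qquad\text{for }t\le T',
\end{equation}
which proves the proposition.\qed

\subsection{Proof of Proposition \ref{pro:err}}

Put $B_0=1+\Omega(b)$. We have $\eps_0\le2\eps^2$ and $B_0\le2P(1)^2\le2n\eps^2\le2c\sqrt n/\log n$. In particular $T\eps_0\le1$. Let $T'$ be the largest time in $[0,T]$ up to which $t\Omega_t\le\sqrt n/\log n$. On $[0,T']$, \eqref{eq:reg} holds, and \eqref{eq:slow} gives $tY_t+\Omega_t\le CB_0$. For small $c$, continuity then forces $T'>1$. It also follows that $Z_1\le CP(1)$.

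\medskip\noindent
\textbf{\textit{Step One: a bound along the path.}} Let $\bar P$ be any nondecreasing function with
\begin{equation}\label{eq:env}
\bar P(t)\ge P(t)\sqrt{1+\Omega_t/\gamma}+t\sqrt{\eps_0}\qquad\text{on }(0,T'],
\end{equation}
and let $I(t)=\bar P(t)+\int_1^t\bar P(t')\,dt'/t'$. We show that
\begin{equation}\label{eq:path}
t^2Y_t+t\,\Omega_t\le CI(t)^2\qquad\text{for }1\le t\le T'.
\end{equation}
At each time choose $S$ as in \eqref{eq:profile}, and put $X_t=\omega_t+\sigma_t\ge\Omega_t$. Since $z^2\le(1+|z|/\gamma)H(z)$, \eqref{eq:curv} gives $\|e_t\|_2^2\le C(1+\Omega_t/\gamma)Y_t$.

Fix $t$, and write $\bar P=\bar P(t)$ and $\bar y=\sup_{t'\le t}t'\sqrt{Y_{t'}}$. For $t'\le t$, \eqref{eq:profile} yields
\[
t'\omega_{t'}\le C\bar P(\bar P+\bar y)+\vartheta_t\,t'X_{t'} .
\]
Substitute this into \eqref{eq:cone}. Since $33\vartheta_t\le1/2$ and $t'\iota\le1\le\bar P^2$,
\begin{equation}\label{eq:X}
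t'X_{t'}\le C\bar P(\bar P+\bar y)+C\bar y(Z_t+\bar y).
\end{equation}
Now apply \eqref{eq:restart} between the times $t'/2$ and $t'$. Use the last two displays, \eqref{eq:reg}, and $1/A\le\theta_t$. Taking the supremum over $t'\le t$ gives
\[
\bar y^2\le C\bar P(\bar P+\bar y)+C(\vartheta_t+\theta_t)\,\bar y(Z_t+\bar y).
\]
The constants here depend only on $\kappa$, and $\vartheta_t+\theta_t\le4c_0+1/\log n$. For small $c_0$ we may therefore absorb the term in $\bar y^2$, and we obtain
\begin{equation}\label{eq:y}
t\dot Z_t\le\bar y\le C\bar P(t)+C(\vartheta_t+\theta_t)Z_t .
\end{equation}
The integral $\int_1^{T}(\vartheta_t+\theta_t)\,dt/t$ is bounded by a constant. So Gronwall's inequality gives $Z_t\le CI(t)$. Then \eqref{eq:y} and \eqref{eq:X} imply \eqref{eq:path}.

\medskip\noindent
\textbf{\textit{Step Two: choosing $\bar P$.}} We claim that \eqref{eq:env} holds for
\begin{equation}\label{eq:choice}
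\bar P(t)=CP(t)+C\sqrt{t_0}/\log n+t\sqrt{\eps_0}.
\end{equation}
If $\gamma\ge\sqrt n$, this is immediate from $\Omega_t\le CB_0\le C\gamma$. Otherwise, first apply \eqref{eq:path} with the valid choice $\bar P=C\sqrt{B_0}\,P+t\sqrt{\eps_0}$. It gives $\Omega_t\le CB_0P(t)^2\log^2n/t+Ct\eps_0$. Since $P^2/t$ is nonincreasing, $\Omega_t\le C$ for $t\ge t_0$. For $t\le t_0$, we have $P(t)^2(1+\Omega_t)\le CB_0P(t_0)^2\le Ct_0/\log^2n$. This proves the claim.

\medskip\noindent
\textbf{\textit{Step Three: conclusion.}} Since $T'\le\sqrt n/2$, we have $P(T')\le C\int_{T'}^{\sqrt n}P(t)\,dt/t$. With the choice \eqref{eq:choice}, it follows that $I(T')^2\le C(n\eps^2+t_0)$. For small $c$, \eqref{eq:path} then gives $T'\Omega_{T'}<\sqrt n/\log n$, so $T'=T$. As $T\ge c_0\sqrt n/2$, we conclude that
\[
Y_T+\Omega_T/\sqrt n\le C(\eps^2+t_0/n).
\]
In particular $\|f_T-f^*\|_\infty\le C$, so $\|f_T-f^*\|_2^2\le CY_T$ by \eqref{eq:curv}. Finally, $\Omega(\hat f-f_T)\le Cn^{-4}$ by Lemma \ref{lem:path}, and the proposition follows.\qed

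\end{document}
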